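# What Nuclear Norm Minimization Learns from Unbalanced and Incomplete Data Matrices: Kernel Limits and Sharp Subspace Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The column space of a low-rank $d_1\times d_2$ matrix with $d_2\gg d_1$ can be estimated from roughly $\sqrt{d_1d_2}$ random entries, although completing the matrix takes at least $d_2$. This paper asks what nuclear norm minimization returns when completion is impossible, and whether its output determines the column space.

For all sample sizes much larger than $\sqrt{d_1d_2}$ and much smaller than $d_2$, we show that the square root of the solution's Gram matrix converges to an explicit nonlinear kernel of the true rows. At rank one without noise, this kernel is, up to signs, the covariance of Brownian motion. The singular vectors of the solution are therefore inconsistent in general. However, the kernel has a rational entrywise inverse, which yields the column space at the optimal sampling threshold, with no logarithmic loss and under heteroskedastic noise.

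For random factors, we also find the sharp threshold above which the solution has exactly the right column space. With bounded row factors and rank $r$, it is $\log\min\{\sqrt{d_1d_2},\,d_1^{r+1}\}$ entries per column. At that level, polynomially many columns are still entirely unobserved.

**Keywords:** nuclear norm minimization, subspace estimation, one-sided matrix completion, missing data, dual certificate

## 1 Introduction

Let $A^\star\in\mathbb R^{d_1\times d_2}$ be a low-rank matrix with $d_2\gg d_1$. Each entry is revealed with probability $p$, possibly with noise. Cai, Li, Chi, Poor and Chen [CLC+21] showed that the column space of $A^\star$ can be estimated once the sample size $pd_1d_2$ exceeds $\sqrt{d_1d_2}$ by logarithmic factors, and that $\sqrt{d_1d_2}$ entries are necessary. They use a spectral method designed for this regime, and point out that matrix completion theory does not reach it.

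The standard completion program can nevertheless be run on such data. It cannot return $A^\star$, since most columns are empty. *What does it return, and does its output determine the column space?*

**Motivating applications.** A common way to perform principal component analysis with missing data is to impute by nuclear norm minimization and then take singular vectors. A common way to handle an incomplete tensor is to apply the same program to an unfolding. Both procedures are applied to very wide matrices, often when only the column space is wanted.

**Contributions.** We describe the solution $\widehat X$ at three scales.

- If $\sqrt{d_1d_2}\ll pd_1d_2\ll d_2$, then $(\widehat X\widehat X^\top)^{1/2}$ converges, after rescaling, to an explicit kernel matrix (Theorem 1). This holds for deterministic $A^\star$ of any rank. Inverting the kernel entry by entry recovers the column space (Corollary 1).
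- Without this inversion, the program gains nothing from unbalancedness. For Gaussian factors, its leading singular vector stays away from the column space even with any constant number of entries per column (Theorem 2).
- With logarithmically many entries per column, the column space of $\widehat X$ becomes exactly correct. We determine the sharp constant, which can lie far below the threshold for recovering the matrix (Theorem 3).

**Paper organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. Section 5 reviews related work. Section 6 proves Theorem 1, and Section 7 discusses limitations. The remaining proofs are in the appendices.

## 2 Problem formulation

### 2.1 Models

**Sampling and noise.** Let $Z=A^\star+N$, where $N$ has independent mean-zero entries. We observe $Z$ on a set $\Omega$ that contains each position independently with probability $p$, independently of $N$. Write

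$$\lambda:=d_1p,\qquad n:=d_2p,\qquad m:=d_1d_2p^2=\lambda n .$$

Thus $\lambda$ and $n$ are the expected numbers of observations per column and per row.

**Moments.** Define

$$G:=\frac{A^\star A^{\star\top}}{d_2},\qquad \sigma_i^2:=\frac1{d_2}\sum_j\mathsf{Var}(N_{ij}),\qquad \Gamma:=G+\mathsf{diag}(\sigma_i^2),\qquad \rho_i:=\sqrt{\Gamma_{ii}} .$$

We assume $\rho_i>0$ for all $i$, and set

$$\rho:=\Big(\frac1{d_1}\sum_i\rho_i^4\Big)^{1/4},\qquad \mu:=\max_i\frac{1}{d_2\rho_i^4}\sum_j\mathbb E Z_{ij}^4 .$$

The parameter $\mu$ plays the role of incoherence. Suppose that $A^\star$ has rank $r$, that the rows of its right singular matrix have squared norm at most $\mu_2r/d_2$, and that the noise is absent or i.i.d. Gaussian. Then $\mu\le\max\{\mu_2r,3\}$.

**The convex program.** For $t\ge0$, let $\widehat X$ be any solution of

$$
\begin{aligned}
&\text{minimize }\ \|X\|_*\ \text{ subject to }\ \mathcal P_\Omega(X)=\mathcal P_\Omega(Z) &&(t=0),\\
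&\text{minimize }\ \tfrac12\|\mathcal P_\Omega(X-Z)\|_{\rm F}^2+t\sqrt n\,\|X\|_* &&(t>0).
\end{aligned}\tag{1}
$$

For i.i.d. noise of level $\sigma$, the choice $t=\sigma$ matches the penalty to the typical row norm of $\mathcal P_\Omega(N)$.

**Random factors.** Theorems 2 and 3 concern a more specific model.

**Assumption 1.** There is no noise, and $t=0$. The rank $r\ge1$ and an exponent $\gamma>1$ are fixed, $d_1\to\infty$, and $d_2=d_1^{\gamma+o(1)}$. Moreover, $A^\star=UV^\top$, where $U$, $V$ and $\Omega$ are independent and:

1. The rows $v_j$ of $V$ are i.i.d. $\mathcal N(0,I_r)$.
2. The rows $u_i$ of $U$ are i.i.d. from a fixed law with $\mathbb Eu_iu_i^\top=I_r$. Its density is at most $Ce^{-c\|u\|^2}$ everywhere and at least $c$ on the unit ball.
3. $\max_i\|u_i\|^2/\log d_1\to\beta$ in probability.

Gaussian rows have $\beta=2$. Bounded rows, such as uniform ones on $[-\sqrt3,\sqrt3]^r$, have $\beta=0$.

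### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The map $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. The set of rows observed in column $j$ is $S_j$, and $z_j\in\mathbb R^{S_j}$ holds the observed values.

For a $d_1\times d_1$ matrix $W$, the symbol $W_S$ denotes a principal submatrix. For a $d_1\times r$ matrix $U$, the symbol $U_S$ denotes the rows in $S$. The coordinate projection onto $S$ is $P_S$. A correlation matrix is a positive semidefinite (PSD) matrix with unit diagonal.

Constants in $\lesssim$ and $O(\cdot)$ are universal in Theorem 1 and its proof. Elsewhere they may depend on fixed model parameters. The notation $\widetilde O(\cdot)$ also hides powers of $\log d_1$, and $a\ll b$ means $a/b\to0$. "With high probability" means with probability tending to one.

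## 3 Main results

### 3.1 Algorithm: nuclear norm minimization with entrywise decoding

The results involve two maps on PSD matrices:

$$\Phi(\Gamma)_{ik}:=\frac{2\Gamma_{ik}}{\rho_i+\rho_k+\sqrt{(\rho_i+\rho_k)^2-4\Gamma_{ik}^2/(\rho_i\rho_k)}},\qquad
\Psi(W)_{ik}:=\frac{W_{ii}W_{kk}(W_{ii}+W_{kk})\,W_{ik}}{W_{ii}W_{kk}+W_{ik}^2},\tag{2}$$

with $0/0:=0$. Lemma 2 below shows that $\Phi(\Gamma)$ is PSD and that $\Psi(\Phi(\Gamma))=\Gamma$.

> **Algorithm 1**
>
> 1. Compute a solution $\widehat X$ of (1).
> 2. Set $\widehat W:=(\widehat X\widehat X^\top/n)^{1/2}+tI$.
> 3. Output the $r$ leading eigenvectors of $\Psi(\widehat W)$.

The last two steps use only the singular values and left singular vectors of $\widehat X$. Since $\Psi$ is homogeneous, the version with $t=0$ needs neither $p$ nor the noise level.

### 3.2 Theoretical guarantees

**Theorem 1 (Kernel limit).** *Let $K:=\Phi(\Gamma)$. Suppose that $0\le t\le\min_i\sigma_i$ and*

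$$\mathcal E:=(d_1p)^{1/2}+\Big(\frac{\mu}{d_1d_2p^2}\Big)^{1/6}\le\frac12 .$$

*Then, with suprema taken over all solutions of (1),*

$$\mathbb E\sup\|\widehat W-K\|_{\rm F}\lesssim\rho\,d_1\,\mathcal E^{1/4},\qquad \mathbb E\sup\sum_i|\widehat W_{ii}-\rho_i|\lesssim\rho\,d_1\,\mathcal E .$$

There is no assumption on the rank or the condition number. For incoherent, well-conditioned matrices of bounded rank, with noise at most of the order of the entries, $\|K\|_{\rm F}\asymp\rho d_1$. The relative error then vanishes as $\mathcal E\to0$.

The form of the limit has a simple explanation.

- Most nonempty columns contain a single observation. These columns fix the diagonal of $\widehat W$ and do not involve its other entries.
- The much rarer columns with two observations determine the off-diagonal entries. On average, each pair $(i,k)$ poses a scalar problem whose solution is $K_{ik}$.
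- These separate solutions form a matrix satisfying $K\succeq\mathsf{diag}(\sigma_i)$, so they are feasible simultaneously. This is also why the limit does not depend on $t$.

The theorem applies even when almost all pairs of rows are never observed in a common column.

**Corollary 1 (Subspace estimation).** *Consider a sequence of problems with $d_1\to\infty$, $0\le t\le\min_i\sigma_i$, $\mu=O(1)$, and*

$$\frac1{\sqrt{d_1d_2}}\ll p\ll\frac1{d_1}.\tag{3}$$

*Then $\|\Psi(\widehat W)-G\|_{\rm F}/(\rho^2d_1)\to0$ in probability. Suppose also that $A^\star$ has rank $r$ and that the $r$-th eigenvalue of $G$ is at least a constant times $\rho^2d_1$. Then the largest principal angle between the output of Algorithm 1 and the column space of $A^\star$ tends to zero in probability.*

The scale $1/\sqrt{d_1d_2}$ in (3) is optimal, since no estimator is consistent when $p<(1-\epsilon)/\sqrt{d_1d_2}$ [CLC+21, Theorem 3]. If $d_2/d_1\to\infty$, the upper restriction in (3) can always be met by discarding entries at random.

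### 3.3 Thresholds without decoding

We next consider the singular vectors of $\widehat X$ itself.

**Theorem 2 (Inconsistency).** *Suppose that Assumption 1 holds and that $u_i$ has an everywhere positive density. Let $p\sqrt{d_1d_2}\to\infty$ and $d_1p\to\lambda_0\in[0,\infty)$. There is $c>0$ such that, with high probability, every leading left singular vector of every solution of (1) is at distance at least $c$ from the column space of $A^\star$.*

**Theorem 3 (Exact subspace recovery).** *Suppose that Assumption 1 holds and that $d_1p=\alpha\log d_1$ for a fixed $\alpha>0$. Let*

$$\alpha^\star:=\max\Big\{\beta,\ \min\Big\{\frac{1+\gamma}2,\ r+1\Big\}\Big\}.$$

1. *If $\alpha>\alpha^\star$, then with high probability every solution of (1) has the same column space as $A^\star$.*
2. *If $\alpha<\alpha^\star$, then with high probability no solution does.*

When $\alpha<\gamma$, there are $d_1^{\gamma-\alpha+o(1)}$ empty columns, so no method recovers $A^\star$. The window $\alpha^\star<\alpha<\gamma$ is nonempty for every $\gamma>1$ with bounded rows, and for every $\gamma>2$ with Gaussian rows.

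Each term in $\alpha^\star$ corresponds to an obstruction:

| Term | Obstruction |
|---|---|
| $\beta$ | The heaviest row has too few observations. |
| $(1+\gamma)/2$ | One column is observed in exactly $r$ rows, which are nearly dependent. |
| $r+1$ | Many columns are observed in the same nearly dependent set of $r$ rows. |

Columns with fewer than $r$ observations prevent exact completion, but they do not affect this threshold.

**Comparison with prior results.**

- Hariri [Har26], sharpening [CR09, Gro11, DC20], proves exact completion by (1) from $O(rd_2\log d_2)$ entries at bounded incoherence; see also [YCT+26]. The noisy bounds in [NW12, CCF+20] likewise need at least $d_2$ entries. Theorem 1 identifies the solution at sample sizes smaller than $d_2$ by a factor of almost $\sqrt{d_2/d_1}$. Theorem 3 gives an exact guarantee where exact completion is impossible.
- The spectral guarantee in [CLC+21] assumes $p\gtrsim\log^2d_2/\sqrt{d_1d_2}$, whereas (3) has no logarithm. Their theorem gives faster rates, $\ell_{2,\infty}$ control, and a wider noise range. Stephan and Zhu [SZ24] already reached the logarithm-free scale with a non-backtracking operator. The new point in Corollary 1 is that the ordinary completion program reaches it too.

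## 4 Consequences for concrete applications

### 4.1 Rank-one matrices and Brownian motion

Let $A^\star=uv^\top$ with $v_j=\pm1$ and no noise. Then (2) reduces to

$$K_{ik}=\operatorname{sign}(u_iu_k)\min\{|u_i|,|u_k|\}.$$

For $u_i=i/d_1$, this is the covariance of Brownian motion on a grid. Assume (3) and $d_1\to\infty$. Theorem 1, Weyl's inequality and the Davis–Kahan theorem then show that, for each fixed $l$, the $l$-th singular value of $\widehat X$ is

$$(1+o(1))\,\frac{4d_1\sqrt{d_2p}}{\pi^2(2l-1)^2}$$

with high probability. The corresponding left singular vector is asymptotically proportional to $\big(\sin((l-\frac12)\pi u_i)\big)_i$.

Thus the completion of this rank-one matrix has singular values in the ratios $1:\frac19:\frac1{25}:\cdots$, and its leading singular vector estimates $\sin(\pi u/2)$ in place of $u$.

### 4.2 Tensor completion

Let $A^\star\in\mathbb R^{d\times d^2}$ be the unfolding of an order-three tensor. Suppose that its rank, condition number and incoherence parameters are bounded; [CLC+21, Appendix A.1] verifies this for their tensor model. Allow i.i.d. Gaussian noise whose level is at most a constant times the root mean square entry.

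Then Corollary 1 applies whenever $d^{3/2}\ll pd^3\ll d^2$. Matrix completion guarantees for the unfolding begin at $d^2$ entries, yet the same program already determines the span of the tensor factors just above $d^{3/2}$.

## 5 Further related work

Spectral methods that correct the diagonal of the sample Gram matrix are studied in [MS18, CLC+21, ZCW22]. One-sided matrix completion [CLV23, ZZNL26] fits a low-rank matrix to products of entries observed in the same column. Cao, Liang and Valiant [CLV23] also report experiments in which a factorized completion of the data matrix gives poor subspace estimates. That observation is the closest precedent we know for our question. Their analysis concerns a different program.

Cosse and Demanet [CD18] exhibit patterns on which (1) fails at rank one. Identifiability from columns with $r+1$ entries is characterized in [PBN16]. The thresholds in Section 3.3 are properties of (1), and are not information-theoretic limits.

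Several of our tools are borrowed. The variational form of the nuclear norm in Lemma 1 is standard; see [AEP08]. The use of Grothendieck's inequality for uniform deviations follows [SS05, GV16]. Theorem 3 combines dual certificates [CR09], Gross's golfing scheme [Gro11], and the idea of certifying the solution of a problem restricted to the true column space, due to Xu, Caramanis and Sanghavi [XCS12].

## 6 Analysis

This section proves Theorem 1. After rescaling, we may assume $\rho=1$. Then $\sum_i\rho_i^a\le d_1$ for $0\le a\le4$. Set

$$D:=\mathsf{diag}(\rho_i),\qquad \eta:=\mathcal E,\qquad \widehat\rho_i^{\,2}:=\frac1n\sum_{j:\,i\in S_j}Z_{ij}^2 .$$

We will repeatedly use $\lambda\le\eta^2$ and $\mu/m\le\eta^6$.

### 6.1 A reduced objective

For PSD $W$, possibly singular, interpret $z^\top W^{-1}z$ as $\sup_y\{2y^\top z-y^\top Wy\}$. Define

$$F(W):=\operatorname{tr}W+\frac1n\sum_jz_j^\top W_{S_j}^{-1}z_j .$$

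Let $s_i^2:=\frac1n\sum_{j:S_j=\{i\}}Z_{ij}^2$. Sorting the columns by their number of observations gives

$$F(W)=2\sum_is_i+F_1(W)+F_2(W)+F_3(W),\qquad F_1(W):=\sum_i\frac{(W_{ii}-s_i)^2}{W_{ii}} .\tag{4}$$

Here $F_2$ and $F_3$ collect the terms with $|S_j|=2$ and $|S_j|\ge3$. All three functions are nonnegative.

Put $x_j:=D_{S_j}^{-1/2}z_j$. For a correlation matrix $C$, define the smoothed pair loss

$$L(C):=\frac1n\sum_{j:|S_j|=2}x_j^\top(C_{S_j}+\eta I)^{-1}x_j,\qquad \overline L(C):=\mathbb EL(C).$$

### 6.2 Key lemmas

The following lemmas are proved in Appendix B. The first holds for every $p$.

**Lemma 1.** *For every solution of (1), the matrix $\widehat W$ minimizes $F$ over $W\succeq tI$, and $\widehat W_{ii}\le t+\widehat\rho_i$. If $t=0$, then $F(\widehat W)=2\operatorname{tr}\widehat W$.*

**Lemma 2.** *We have $K_{ii}=\rho_i$, $K\succeq\mathsf{diag}(\sigma_i)$, and $\Psi(K)=\Gamma$. The correlation matrix $C^\star:=D^{-1/2}KD^{-1/2}$ satisfies*

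$$\frac{2C^\star_{ik}}{1+C^{\star2}_{ik}}=\zeta_{ik}:=\frac{2\Gamma_{ik}}{\sqrt{\rho_i\rho_k}\,(\rho_i+\rho_k)} .\tag{5}$$

**Lemma 3.** *Every correlation matrix $C$ satisfies*

$$\overline L(C)-(1+\eta)\overline L(C^\star)\ge\frac p4\sum_{i<k}(\rho_i+\rho_k)(C_{ik}-C^\star_{ik})^2-6\lambda d_1\eta .\tag{6}$$

*Moreover, with the supremum over all correlation matrices,*

$$\mathbb E\sup_C\big(\overline L(C)-L(C)\big)\lesssim\lambda d_1\eta .\tag{7}$$

### 6.3 Proof of Theorem 1

Each error below is ultimately bounded by a random variable that does not depend on the choice of $\widehat X$. This accounts for the suprema in the theorem.

**Step 1: the diagonal.** We have $(1-\lambda)\rho_i^2\le\mathbb Es_i^2\le\rho_i^2$ and $\mathsf{Var}(s_i^2)\le\mu\rho_i^4/n$. Therefore

$$\mathbb EF_1(D)\le\sum_i\frac{\mathbb E(\rho_i^2-s_i^2)^2}{\rho_i^3}\le d_1\Big(\lambda^2+\frac\mu n\Big)\le2\lambda d_1\eta^2 .\tag{8}$$

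An observed entry shares its column with another one with probability at most $\lambda$. Hence $\mathbb E[F_2(D)+F_3(D)]\le\lambda d_1$.

Since $D\succeq tI$, Lemma 1 and (4) give $F_1(\widehat W)\le F_1(D)+F_2(D)+F_3(D)$. Using $(\sqrt w-\sqrt s)^2\le(w-s)^2/w$, we obtain

$$\sum_i\big(\widehat W_{ii}^{1/2}-\rho_i^{1/2}\big)^2\le\Theta:=4F_1(D)+2F_2(D)+2F_3(D),\qquad\mathbb E\Theta\lesssim\lambda d_1 .\tag{9}$$

By Cauchy–Schwarz, $\sum_i|\widehat W_{ii}-\rho_i|\le\Theta+2\sqrt{d_1\Theta}$. The expectation of this bound is $O(d_1\eta)$, which proves the second claim.

**Step 2: comparison with the kernel.** Let $W_\eta:=(K+\eta D)/(1+\eta)$. By Lemma 2, this matrix has diagonal $D$ and dominates both $tI$ and $\eta D/2$.

An observed entry shares its column with at least two others with probability at most $\lambda^2/2$. Thus $\mathbb EF_3(W_\eta)\le\lambda^2d_1/\eta\le\lambda d_1\eta$. Also, $F_2(W_\eta)=(1+\eta)L(C^\star)$. Minimality of $\widehat W$ now gives

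$$F_2(\widehat W)\le(1+\eta)L(C^\star)+F_1(D)+F_3(W_\eta).\tag{10}$$

**Step 3: passing to a correlation matrix.** Let $a_i:=\max\{\widehat W_{ii},\rho_i\}$. Obtain $W'\succeq\widehat W$ by raising the diagonal of $\widehat W$ to $(a_i)$, and set $\widehat C_{ik}:=W'_{ik}/\sqrt{a_ia_k}$.

Let $x_j'$ have entries $Z_{ij}/\sqrt{a_i}$ for $i\in S_j$. Splitting the supremum that defines the left side below into two suprema gives

$$x_j^\top(\widehat C_{S_j}+\eta I)^{-1}x_j\le x_j'^\top\widehat C_{S_j}^{-1}x_j'+\frac{\|x_j-x_j'\|^2}{\eta}\le z_j^\top\widehat W_{S_j}^{-1}z_j+\frac{\|x_j-x_j'\|^2}{\eta}.$$

Summing over the columns with two observations,

$$L(\widehat C)\le F_2(\widehat W)+\frac1\eta\sum_i\frac{\delta_i\pi_i}{\rho_i},\qquad \delta_i:=\Big(1-\sqrt{\frac{\rho_i}{a_i}}\Big)^2,\qquad\pi_i:=\frac1n\sum_{j:\,i\in S_j,\,|S_j|=2}Z_{ij}^2 .$$

Here $\delta_i\le1$, and $\sum_i\rho_i\delta_i\le\Theta$ by (9). Furthermore, $\mathbb E\pi_i\le\lambda\rho_i^2$ and $\mathsf{Var}(\pi_i)\le\lambda\mu\rho_i^4/n\le\lambda^2\eta^6\rho_i^4$. It follows that

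$$\sum_i\frac{\delta_i\pi_i}{\rho_i}\le\lambda\Theta+\sum_i\frac{|\pi_i-\mathbb E\pi_i|}{\rho_i},$$

and the right side has expectation $O(\lambda d_1\eta^2)$. Combining this with (8) and (10) yields

$$L(\widehat C)\le(1+\eta)L(C^\star)+\Upsilon,\qquad\mathbb E\Upsilon\lesssim\lambda d_1\eta .\tag{11}$$

**Step 4: the off-diagonal entries.** By (11),

$$\overline L(\widehat C)-(1+\eta)\overline L(C^\star)\le\sup_C\big(\overline L(C)-L(C)\big)+\Upsilon+(1+\eta)\big(L(C^\star)-\overline L(C^\star)\big).$$

The last term has mean zero. With $\Delta:=\widehat C-C^\star$, Lemma 3 therefore gives

$$\mathbb E\sup\sum_{i,k}(\rho_i+\rho_k)\Delta_{ik}^2\lesssim\frac{\lambda d_1\eta}{p}=d_1^2\eta .\tag{12}$$

Finally, decompose

$$\widehat W-K=(\widehat W-W')+(W'-D^{1/2}\widehat CD^{1/2})+D^{1/2}\Delta D^{1/2}.$$

The first term has Frobenius norm at most $\sum_i|\widehat W_{ii}-\rho_i|$. The entries of the second are bounded in magnitude by $|\sqrt{a_ia_k}-\sqrt{\rho_i\rho_k}|$. By (9), both terms have Frobenius norm at most $\Theta+2\sqrt{d_1\Theta}$.

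For the third term, use $|\Delta_{ik}|\le2$, $\sqrt{\rho_i\rho_k}\le\rho_i+\rho_k$, and Cauchy–Schwarz:

$$\sum_{i,k}\rho_i\rho_k\Delta_{ik}^2\le2\Big(\sum_{i,k}(\rho_i+\rho_k)\Delta_{ik}^2\Big)^{1/2}\sum_i\rho_i^{3/2}.$$

By (12) and Jensen's inequality, its expected Frobenius norm is $O(d_1\eta^{1/4})$. This proves the first claim. ∎

## 7 Discussion

Nuclear norm minimization determines the column space of a wide matrix at the optimal sampling scale, provided its output is decoded by $\Psi$. Its raw singular vectors need far more data, although they can become exact well before the matrix is recoverable.

Several points remain open. We do not expect the exponent in Theorem 1 to be sharp. We have not proved an $\ell_{2,\infty}$ bound for Algorithm 1, nor its consistency up to the noise threshold of [CLC+21]. The limit of $\widehat W$ is also left undetermined in two cases: when $d_1p$ tends to a positive constant, so that larger column patterns contribute, and when $t>\min_i\sigma_i$, so that $K$ may be infeasible.

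## Appendix A: Proof of Corollary 1

Normalize $\rho=1$. The entry $\Psi(W)_{ik}$ is a continuous function of $(W_{ii},W_{kk},W_{ik})$ on the closed PSD cone, and

$$|\Psi(W)_{ik}|\le\tfrac12\sqrt{W_{ii}W_{kk}}\,(W_{ii}+W_{kk}).$$

By Lemma 1, both $\widehat W_{ii}$ and $K_{ii}$ are at most $b_i:=\rho_i+\widehat\rho_i$. Since $\mathbb E\widehat\rho_i^{\,4}\le(1+\mu/n)\rho_i^4$, the average of $b_i^4$ is bounded in probability.

Fix $M>0$. The pairs with $\max\{b_i,b_k\}>M$ contribute to $d_1^{-2}\|\Psi(\widehat W)-\Psi(K)\|_{\rm F}^2$ at most

$$\frac1{Md_1^2}\sum_{i,k}b_ib_k(b_i+b_k)^3=\frac{O_{\mathbb P}(1)}M .$$

On the remaining pairs, the function is bounded and uniformly continuous. By Theorem 1, with high probability its arguments at $\widehat W$ and $K$ differ by $o(1)$ for all but $o(d_1^2)$ pairs. These pairs thus contribute $o_{\mathbb P}(1)$.

Letting $M\to\infty$ gives $\|\Psi(\widehat W)-\Gamma\|_{\rm F}=o_{\mathbb P}(d_1)$. Since $\|\Gamma-G\|_{\rm F}\le\sqrt{d_1}$, the first claim follows. The Davis–Kahan theorem gives the second. ∎

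## Appendix B: Proofs for key lemmas

### B.1 Proof of Lemma 1

The optimality conditions for (1) provide $Y\in\partial\|\widehat X\|_*$, supported on $\Omega$, with $\mathcal P_\Omega(Z-\widehat X)=t\sqrt n\,Y$. Let $M:=(\widehat X\widehat X^\top)^{1/2}$. The form of the subdifferential gives

$$\|Y\|\le1,\qquad MY=\widehat X,\qquad\widehat XY^\top=M,\qquad YY^\top M=M .$$

Hence $z_j=\sqrt n\,\widehat W_{S_j}y_j$, where $y_j$ is column $j$ of $Y$ restricted to $S_j$. The supremum defining $z_j^\top\widehat W_{S_j}^{-1}z_j$ is therefore attained at $\sqrt n\,y_j$. Using the same test vectors for any $W\succeq tI$,

$$F(W)-F(\widehat W)\ge\langle I-YY^\top,W-\widehat W\rangle=\langle I-YY^\top,W-tI\rangle\ge0 .$$

Next,

$$M_{ii}=\sum_{j:\,i\in S_j}(Z_{ij}-t\sqrt n\,Y_{ij})Y_{ij}\le\sqrt n\,\widehat\rho_i,$$

which is the diagonal bound. Finally, if $t=0$, then $F(\widehat W)=\operatorname{tr}\widehat W+\langle YY^\top,\widehat W\rangle=2\operatorname{tr}\widehat W$. ∎

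### B.2 Proof of Lemma 2

On $[-1,1]$, the inverse of $c\mapsto2c/(1+c^2)$ is

$$\varphi(x):=\frac{x}{1+\sqrt{1-x^2}}=\sum_{l\ge0}\frac1{l+1}\binom{2l}{l}\Big(\frac x2\Big)^{2l+1}.$$

Definition (2) says that $C^\star_{ik}=\varphi(\zeta_{ik})$. This gives (5) and $K_{ii}=\rho_i$. Solving (5) for $\Gamma_{ik}$ gives $\Psi(K)=\Gamma$.

Define $\zeta^0$ like $\zeta$, with $G_{ik}$ in place of $\Gamma_{ik}$ in the numerator. It is the entrywise product of $D^{-1/2}GD^{-1/2}$ and the PSD matrix with entries

$$\frac2{\rho_i+\rho_k}=2\int_0^\infty e^{-s\rho_i}e^{-s\rho_k}\,ds .$$

By the Schur product theorem, $\zeta^0$ and all its entrywise powers are PSD. The series for $\varphi$ has nonnegative coefficients, so $[\varphi(\zeta^0_{ik})]$ is PSD as well.

This matrix agrees with $C^\star$ off the diagonal. Hence $C^\star\succeq\mathsf{diag}(1-\varphi(\zeta^0_{ii}))$. For $x\in[0,1]$,

$$1-\varphi(x)=\frac{2\sqrt{1-x}}{\sqrt{1+x}+\sqrt{1-x}}\ge\sqrt{1-x}.$$

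Since $\zeta^0_{ii}=1-\sigma_i^2/\rho_i^2$, we get $C^\star\succeq\mathsf{diag}(\sigma_i/\rho_i)$, that is, $K\succeq\mathsf{diag}(\sigma_i)$. ∎

### B.3 Proof of Lemma 3

If $S_j=\{i,k\}$ and $w=C_{ik}$, the $j$-th summand of $nL(C)$ equals

$$\frac{(x_{ij}+x_{kj})^2}{2(1+\eta+w)}+\frac{(x_{ij}-x_{kj})^2}{2(1+\eta-w)},\qquad x_{ij}:=\frac{Z_{ij}}{\sqrt{\rho_i}} .\tag{13}$$

**Proof of (6).** We have $d_2^{-1}\sum_j\mathbb E(x_{ij}\pm x_{kj})^2=(\rho_i+\rho_k)(1\pm\zeta_{ik})$. Let $q:=p(1-p)^{d_1-2}\in[p/2,p]$. By (5),

$$\overline L(C)=\frac q{1+\eta}\sum_{i<k}(\rho_i+\rho_k)\,g\Big(\frac{C_{ik}}{1+\eta},\,C^\star_{ik}\Big),$$

where

$$g(w,c):=\frac{1-\frac{2c}{1+c^2}w}{1-w^2}=\frac1{1+c^2}\Big(1+\frac{(w-c)^2}{1-w^2}\Big).$$

For $w,c\in[-1,1]$, the second expression gives

$$g\Big(\frac c{1+\eta},c\Big)\le\frac1{1+c^2}+\eta,\qquad\frac1{1+\eta}\,g\Big(\frac w{1+\eta},c\Big)\ge\frac1{1+c^2}+\frac{(w-c)^2}2-5\eta .$$

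Subtract these bounds, sum over pairs, and use $q\sum_{i<k}(\rho_i+\rho_k)\le\lambda d_1$.

**Proof of (7).** We use two standard facts. Let $\varepsilon_j$ be independent random signs.

- *Contraction* [LT91, Section 4.2]. If each $f_j$ is $\ell_j$-Lipschitz, then $\mathbb E\sup_w\sum_j\varepsilon_jf_j(w_j)\le\mathbb E\sup_w\sum_j\varepsilon_j\ell_jw_j$ over any bounded set of vectors $w$.
- *Grothendieck's inequality.* For a real matrix $M$ and a correlation matrix $C$, we have $\langle M,C\rangle\le2\max_{a,b\in\{\pm1\}^{d_1}}a^\top Mb$.

The function (13) is $\|x_j\|^2/\eta^2$-Lipschitz in $w\in[-1,1]$. Write $S_j=\{i_j,k_j\}$. Symmetrization over the independent columns, followed by the two facts, bounds the left side of (7) by

$$\frac{4}{n\eta^2}\,\mathbb E\max_{a,b}\sum_{j:|S_j|=2}\varepsilon_j\|x_j\|^2a_{i_j}b_{k_j}\lesssim\frac1{n\eta^2}\Big(d_1\,\mathbb E\sum_{j:|S_j|=2}\|x_j\|^4\Big)^{1/2}.$$

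The last step is the maximal inequality for $4^{d_1}$ sub-Gaussian variables. The remaining expectation is at most $2\lambda n\mu\sum_i\rho_i^2\le2\mu md_1$. The total is thus $O(\eta^{-2}\lambda d_1\sqrt{\mu/m})=O(\lambda d_1\eta)$. ∎

## Appendix C: Proof of Theorem 2

Condition on $U$ and $V$. With high probability, $\rho_i=(1+o(1))\|u_i\|$ uniformly in $i$, $\mu=O(1)$, $\rho\asymp1$, and $\tau:=\sum_i\rho_i\asymp d_1$. A positive fraction of the $u_i$ lie near any fixed unit vector. Hence a positive fraction of the pairs satisfy $G_{ik}\asymp\rho_i\asymp\rho_k\asymp1$.

**Step 1: $\|\widehat W\|\ge c_0d_1$ with high probability.** Suppose first that $\lambda_0=0$. Since $|K_{ik}|\ge|G_{ik}|/(\rho_i+\rho_k)$, we have $\|K\|\ge\|K\|_{\rm F}^2/\tau\gtrsim d_1$. Theorem 1 gives the claim.

Now let $\lambda_0>0$. Put $C:=D^{-1}GD^{-1}$, a correlation matrix, and $W:=D^{1/2}(I+\theta C)D^{1/2}$ for a small constant $\theta>0$. Use

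$$(I+\theta C_S)^{-1}\preceq I-\theta C_S+\theta^2|S|^2I$$

to bound each summand of $F(W)$. The resulting upper bound on $F(W)$ has expectation

$$2\tau-\theta p\sum_{i\ne k}C_{ik}^2\sqrt{\rho_i\rho_k}+O(\theta^2d_1).$$

Its variance is $\widetilde O(d_2/n^2)=o(d_1^2)$, since the columns are independent. Taking $\theta$ small and applying Lemma 1, we get $\operatorname{tr}\widehat W\le\tau-cd_1$ with high probability.

Let $H:=D^{-1}A^\star$. Its rows have squared norm $d_2$, its entries are $\widetilde O(1)$, and $\|H\|_*\le\sqrt{rd_1d_2}$. Lemma 4 in Appendix E gives $\|\mathcal P_\Omega(H)-pH\|\le(1+o(1))\sqrt n$. Since $\widehat X$ interpolates the data,

$$n\sum_i\frac{\widehat\rho_i^{\,2}}{\rho_i}=\langle\mathcal P_\Omega(H),\widehat X\rangle\le p\|H\|_*\|\widehat X\|+(1+o(1))\sqrt n\,\|\widehat X\|_* .$$

The left side is $(1+o(1))n\tau$. Dividing by $n$ gives

$$(1-o(1))\tau\le\sqrt{r\lambda}\,\|\widehat W\|+(1+o(1))\operatorname{tr}\widehat W,$$

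which proves the claim.

**Step 2: large rows are shrunk.** Let $\widehat u$ be a leading left singular vector of $\widehat X$. By Lemma 1,

$$c_0d_1\widehat u_i^2\le\|\widehat W\|\,\widehat u_i^2\le\widehat W_{ii}\le\widehat\rho_i .$$

We have $\mathbb E|\widehat\rho_i-\rho_i|\le\rho_i\sqrt{\mu/n}$, where $n=m/\lambda\to\infty$. Let $Q:=U(U^\top U)^{-1/2}$. Uniformly over unit vectors $\xi\in\mathbb R^r$, it follows that

$$\|Q\xi-\widehat u\|\ge\Big[\frac1{d_1}\sum_i\Big(|u_i^\top\xi|-\sqrt{\|u_i\|/c_0}\Big)_+^2\Big]^{1/2}-o_{\mathbb P}(1).$$

By the uniform law of large numbers, the average converges uniformly in $\xi$ to its expectation. That expectation is continuous in $\xi$, and it is positive because the density is everywhere positive. Thus $\widehat u$ stays a constant distance from every unit vector in the column space, and hence from the column space itself. ∎

## Appendix D: Proof of Theorem 3

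Let $Q:=U(U^\top U)^{-1/2}$, with rows $q_i$. Write $A^\star=QB^{\star\top}$, where $B^\star$ has rows $b_j^\star=(U^\top U)^{1/2}v_j$. Almost surely, any $r$ rows of $U$ are linearly independent. With high probability:

- $U^\top U=d_1(I+o(1))$ and $\sum_i\|q_i\|^4=O(1/d_1)$.
- $\max_i\|q_i\|^2=(\beta+o(1))\log d_1/d_1$ and $\max_j\|v_j\|^2=O(\log d_1)$.
- Each row has $O(pd_2)$ observations.

For a nonempty set $S$, let $\varsigma(S)$ be the $\min\{|S|,r\}$-th singular value of $U_S$.

### D.1 The restricted problem

Let $B\in\mathbb R^{d_2\times r}$, with rows $b_j$, be any solution of

$$\text{minimize }\|B\|_*\quad\text{subject to}\quad Q_{S_j}b_j=Q_{S_j}b_j^\star\ \text{ for all }j.\tag{14}$$

If $|S_j|\ge r$, then $b_j=b_j^\star$. Such columns form a $1-o(1)$ fraction of all columns and are selected independently of $V$. Hence every feasible matrix satisfies $B^\top B\succeq(1-o(1))d_1d_2I$. Since $\|B\|_*\le\|B^\star\|_*=(1+o(1))r\sqrt{d_1d_2}$, we conclude that $B^\top B=d_1d_2(I+o(1))$.

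The gradient of the nuclear norm at $B$ is $R:=B(B^\top B)^{-1/2}$. Denote its rows by $R_j$. Optimality in (14) places $R_j$ in the row space of $Q_{S_j}$. Thus $\langle R_j,b_j-b_j^\star\rangle=0$, which implies $\|b_j\|\le(1+o(1))\|b_j^\star\|$. Consequently,

$$\|R_j\|\le\frac{2\|v_j\|}{\sqrt{d_2}}\ \text{ for all }j,\qquad R_j=\frac{Mv_j}{\sqrt{d_2}}\ \text{ if }|S_j|\ge r,\tag{15}$$

where $M=I+o(1)$ does not depend on $j$. These estimates are uniform over the solutions of (14).

Call $Y$ a *certificate* if

$$Y=\mathcal P_\Omega(Y),\qquad Y^\top Q=R,\qquad YR=Q .\tag{16}$$

If a solution of (1) has the correct column space, then it equals $QB^\top$ for a solution $B$ of (14). The optimality conditions then provide a certificate with $\|Y\|\le1$.

Conversely, suppose a certificate satisfies $\|Y-QR^\top\|<1$. Then $\|Y\|=1$, and the left singular space of $Y$ for the value $1$ is the range of $Q$. Every feasible $X$ satisfies $\|X\|_*\ge\langle Y,X\rangle=\|B\|_*$, and $QB^\top$ attains this bound. Equality forces the left singular vectors of $X$ into the range of $Q$. Every matrix feasible for (14) has rank $r$, so every solution of (1) has the correct column space.

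### D.2 Failure below the threshold

Suppose that a certificate with $\|Y\|\le1$ exists. We derive a contradiction in each case.

**Case $\alpha<\beta$.** Let $i$ maximize $\|u_i\|$; this index is independent of $(V,\Omega)$. By (16), $q_i=\sum_{j:\,i\in S_j}Y_{ij}R_j$. There are $(1+o(1))pd_2$ terms, of which $o(pd_2)$ have $|S_j|<r$. By (15) and the law of large numbers,

$$\|q_i\|^2\le\Big\|\sum_{j:\,i\in S_j}R_jR_j^\top\Big\|=(1+o(1))p .$$

This contradicts $\alpha<\beta$.

**Case $\alpha<\min\{(1+\gamma)/2,\,r+1\}$.** For each set $S$ of size $r$, choose a unit vector $w_S$, depending only on $U$, with $\|U_Sw_S\|=\varsigma(S)$. Let $m_S$ count the columns with

$$S_j=S,\qquad|w_S^\top v_j|\ge1,\qquad\|v_j\|\le2 .$$

Given $U$, each column is counted in $m_S$ independently, with a probability $d_1^{-r-\alpha+o(1)}$ that does not depend on $S$.

For a counted column, (15) and (16) give $U_S^\top y_j=\sqrt{d_1/d_2}\,(I+o(1))v_j$. Taking the inner product with $w_S$ yields $\|y_j\|\ge\sqrt{d_1/d_2}/(2\varsigma(S))$. The rows of $Y$ indexed by $S$ have total squared norm at most $r$. Therefore

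$$\frac{m_S\,d_1}{d_2\,\varsigma(S)^2}\le4r\qquad\text{for every }S.\tag{17}$$

We now use the sets with $\varsigma(S)\lesssim d_1^{-\theta}$ supplied by Lemma 5(b).

- If $\gamma-\alpha\le r$, choose $(\gamma-1)/2<\theta<\gamma-\alpha$. The sum of $m_S$ over these sets is binomial with mean at least $d_1^{\gamma-\alpha-\theta+o(1)}\to\infty$. So one of them has $m_S\ge1$, and the left side of (17) is at least $d_1^{1-\gamma+2\theta+o(1)}\to\infty$.
- If $\gamma-\alpha>r$, choose $(\alpha+r-1)/2<\theta<r$ and fix one such set. With high probability $m_S=d_1^{\gamma-\alpha-r+o(1)}$. The left side of (17) is then at least $d_1^{1-\alpha-r+2\theta+o(1)}\to\infty$.

Both alternatives contradict (17), which proves part 2.

### D.3 Success above the threshold

Fix $\beta<\alpha_1<\alpha$ and an integer $\ell$ with $(\ell-1)(\gamma-1)/2>4$. Represent $\Omega$ as a union of independent Bernoulli samples $\Omega_0,\dots,\Omega_\ell$. The sample $\Omega_1$ has rate $p_1=\alpha_1\log d_1/d_1$. The others have a common rate $p_l\asymp p$.

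**Step 1: anchors.** For $a\le r$, let $I_a:=\{i:\|u_i-e_a/2\|\le1/(4r)\}$. These sets are disjoint and, with high probability, have size of order $d_1$. Any choice of one row from each gives a submatrix of $U$ with least singular value at least $1/4$.

Call column $j$ *anchored* if $\Omega_0$ observes it in every $I_a$. In that case, pick one of these observed rows uniformly from each $I_a$, forming a set $J_j$. Let $T_j\in\mathbb R^{d_1\times r}$ be supported on the rows $J_j$ and satisfy $Q^\top T_j=I$. Then $\|T_j\|\lesssim\sqrt{d_1}$.

A column is unanchored with probability at most $d_1^{-c_1}$, for some $c_1>0$. The same holds conditionally on $i\in S_j$, as one sees by ignoring row $i$. By symmetry within $I_a$, we also have $\mathbb P(i\in J_j\mid U)\lesssim1/d_1$.

Let $\widetilde R$ be $R$ with its unanchored rows set to zero. Binomial and chi-square tail bounds, together with (15), give with high probability

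$$\max_i\sum_{j:\,i\in J_j}\|R_j\|^2\lesssim\frac1{d_1},\qquad\|R-\widetilde R\|\le d_1^{-c}.\tag{18}$$

They also show that each row is observed in $\widetilde O(1+d_2d_1^{-1-c_1})$ unanchored columns.

**Step 2: unanchored columns.** Let $Y^0$ vanish on anchored columns. On each other column, let it be the least-norm vector $y_j$ supported on $S_j$ with $Q^\top y_j=R_j$. Such a vector exists by Section D.1. It is zero if $S_j$ is empty, and otherwise

$$\|y_j\|^2\le\widetilde O(d_1/d_2)\,\varsigma(S_j)^{-2}.$$

Fix a small $\delta>0$. Since $y_jy_j^\top\preceq\|y_j\|^2P_{S_j}$, the columns with $\varsigma(S_j)\ge d_1^{-\delta}$ form a matrix of squared spectral norm

$$\widetilde O\big(d_1^{2\delta}(d_1/d_2+d_1^{-c_1})\big).$$

Lemma 5(a) bounds the Frobenius norm of the other columns. Thus $\|Y^0\|\le d_1^{-c}$ with high probability. Each row of $Y^0$ has $O(pd_2)$ nonzero entries, so Cauchy–Schwarz and (15) also give

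$$\sqrt{d_1}\,\|Y^0R\|_{2,\infty}\le\widetilde O(\|Y^0\|).\tag{19}$$

From now on, condition on $U$, $V$, $\Omega_0$, the anchors, and all observations in unanchored columns. This determines the feasible set of (14), so we may regard $B$, $R$ and $Y^0$ as fixed. In the anchored columns, $\Omega_1,\dots,\Omega_\ell$ remain independent Bernoulli samples.

**Step 3: a sampling map that respects the column constraints.** Let $H\in\mathbb R^{d_1\times r}$ have rows $H_i$, and let $l\ge1$. Denote by $P_{l,j}$ the projection onto the rows that $\Omega_l$ observes in column $j$. For anchored $j$, put

$$\xi_j:=(p_l^{-1}P_{l,j}-I)HR_j .$$

Let $\mathcal N_l(H)$ have columns $\xi_j-T_jQ^\top\xi_j$ for anchored $j$, and zero columns elsewhere. Define

$$\mathcal S_l(H):=H\widetilde R^\top+\mathcal N_l(H).$$

An anchored column of $\mathcal S_l(H)$ equals $p_l^{-1}P_{l,j}HR_j-T_jQ^\top\xi_j$. Hence $\mathcal S_l(H)$ is supported on $\Omega$. Moreover, $Q^\top\mathcal N_l(H)=0$.

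Fix $H$, and set

$$h:=\sqrt{d_1}\,\|H\|_{2,\infty},\qquad\omega:=p_l^{-1}\sum_i\|q_i\|^2\|H_i\|^2\lesssim h^2 .$$

We claim that, with probability $1-O(d_1^{-10})$,

$$\|\mathcal N_l(H)\|\le\frac{\|H\|_{2,\infty}}{\sqrt{p_l}}+O(\sqrt\omega)+\widetilde O\Big(h\sqrt{\frac{d_1}{d_2}}\Big),\tag{20}$$

$$\|\mathcal N_l(H)R\|_{2,\infty}\le\widetilde O\Big(\sqrt{\frac{d_1}{d_2}}\Big)\|H\|_{2,\infty}.\tag{21}$$

To prove (20), note that $\sum_j\mathbb E\xi_j\xi_j^\top\preceq p_l^{-1}\|H\|_{2,\infty}^2I$ and $\mathbb E\|Q^\top\xi_j\|^2\le\omega\|R_j\|^2$. By (18),

$$\sum_j\mathbb E(T_jQ^\top\xi_j)(T_jQ^\top\xi_j)^\top\preceq O(d_1\omega)\sum_j\|R_j\|^2P_{J_j}\preceq O(\omega)I .$$

With the required probability, each column of $\Omega_l$ has $O(\log d_1)$ entries. On this event, $\|\xi_j\|_1=\widetilde O(h\sqrt{d_1/d_2})$. The same bound holds for $\|T_jQ^\top\xi_j\|\le\|T_j\|\,\|Q\|_{2,\infty}\|\xi_j\|_1$. Applying Lemma 4 to the two families of columns gives (20).

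To prove (21), write entry $(i,a)$ of $\mathcal N_l(H)R$ as

$$\sum_j\xi_{ij}R_{ja}-\sum_{j:\,i\in J_j}\sum_k(T_jq_k)_i\,\xi_{kj}R_{ja}.$$

Each of the two sums has independent centered terms of magnitude $\widetilde O(h\sqrt{d_1}/d_2)$. Their variances are at most

$$p_l^{-1}\|H_i\|^2\max_j\|R_j\|^2\qquad\text{and}\qquad O(d_1\omega)\sum_{j:\,i\in J_j}\|R_j\|^4,$$

and both are $\widetilde O(h^2/d_2)$. Bernstein's inequality and a union bound give (21).

**Step 4: an approximate certificate.** Set $Y^1:=Y^0+\mathcal S_1(Q)$. It is supported on $\Omega$ and satisfies $Y^{1\top}Q=R$. For $H=Q$, we have $\omega=O(1/\log d_1)$. Hence (18) and (20) give

$$\|Y^1-QR^\top\|\le\sqrt{\beta/\alpha_1}+o(1).\tag{22}$$

The remaining error in (16) is

$$E_1:=Q-Y^1R=Q(I-\widetilde R^\top\widetilde R)-\mathcal N_1(Q)R-Y^0R .$$

It belongs to $\mathcal H:=\{E\in\mathbb R^{d_1\times r}:Q^\top E=0\}$. By (18), (19) and (21), $\sqrt{d_1}\,\|E_1\|_{2,\infty}=o(1)$.

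**Step 5: removing the error.** Let $\Sigma:=(\widetilde R^\top\widetilde R)^{-1}=I+o(1)$. For $E\in\mathcal H$,

$$Q^\top\mathcal S_l(E\Sigma)=0,\qquad E-\mathcal S_l(E\Sigma)R=-\mathcal N_l(E\Sigma)R\in\mathcal H .$$

Apply this correction successively for $l=2,\dots,\ell$, each time to the current residual. Let $\mathcal A(E)$ be the sum of the corrections, and let $\mathcal R(E)\in\mathcal H$ be the final residual. Both maps are linear, $\mathcal A(E)$ is supported on $\Omega$, and

$$Q^\top\mathcal A(E)=0,\qquad\mathcal A(E)R=E-\mathcal R(E).$$

For fixed $E$, independence of the samples, (20), (21) and the choice of $\ell$ give, with probability $1-O(d_1^{-10})$,

$$\|\mathcal A(E)\|\lesssim\sqrt{d_1}\,\|E\|_{2,\infty},\qquad\|\mathcal R(E)\|_{2,\infty}\le d_1^{-4}\|E\|_{2,\infty}.$$

Apply these bounds to $E_1$, which is independent of $\Omega_2,\dots,\Omega_\ell$ under our conditioning. Apply them also to the at most $rd_1$ elements of an orthonormal basis of $\mathcal H$. We obtain $\|\mathcal A(E_1)\|=o(1)$ and, simultaneously for all $E\in\mathcal H$,

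$$\|\mathcal A(E)\|\lesssim d_1\|E\|_{\rm F},\qquad\|\mathcal R(E)\|_{\rm F}\lesssim d_1^{-3}\|E\|_{\rm F}.$$

In particular, $I-\mathcal R$ is invertible on $\mathcal H$. The matrix

$$Y:=Y^1+\mathcal A\big((I-\mathcal R)^{-1}E_1\big)$$

satisfies (16) exactly, and $\|Y-Y^1\|\le\|\mathcal A(E_1)\|+O(d_1^{-2})\|E_1\|_{\rm F}=o(1)$. By (22), $\|Y-QR^\top\|<1$. Section D.1 now gives part 1. ∎

## Appendix E: A few auxiliary lemmas

**Lemma 4.** *Let $Y$ have $d_1$ rows and independent columns $y_j$, and let $b>0$. With probability at least $1-d_1^{-20}-\mathbb P(\max_j\|y_j\|>b)$,*

$$\|Y\|\le\|\mathbb EYY^\top\|^{1/2}+O(b\sqrt{\log d_1}).$$

*Proof.* Put $v:=\|\mathbb EYY^\top\|$, and consider the sum of the matrices $y_jy_j^\top\mathbb 1\{\|y_j\|\le b\}$. Its mean has norm at most $v$, its variance parameter is at most $b^2v$, and its summands have norm at most $b^2$. The matrix Bernstein inequality [Tro12] bounds its norm by $v+O(b\sqrt{v\log d_1}+b^2\log d_1)$ with probability $1-d_1^{-20}$. Take square roots. ∎

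**Lemma 5.** *In the setting of Theorem 3, the following hold.*

*(a) If $\alpha>\min\{(1+\gamma)/2,\,r+1\}$, then for each fixed $\delta>0$ there is $c>0$ such that, with high probability,*

$$\frac{d_1}{d_2}\sum_{j:\ S_j\ne\emptyset,\ \varsigma(S_j)<d_1^{-\delta}}\varsigma(S_j)^{-2}\le d_1^{-c}.$$

*(b) For fixed $0<\theta<r$, with high probability at least $cd_1^{r-\theta}$ sets of size $r$ satisfy $\varsigma(S)\lesssim d_1^{-\theta}$.*

*Proof of (a).* For a fixed set $S$ of size $k$,

$$\mathbb P(\varsigma(S)\le\epsilon)\le C_k\,\epsilon^{|k-r|+1}.\tag{23}$$

For Gaussian rows this is [HMT11, Proposition A.3], and it is elementary when $\min\{k,r\}=1$. It extends to our model because the density is dominated by a multiple of a Gaussian density.

Choose $k_0>r$ with $\delta(k_0-r+1)>\gamma$. Adding rows cannot decrease the $r$-th singular value. By (23) and a union bound, with high probability no column with $|S_j|\ge k_0$ enters the sum. For each $1\le k<k_0$, we have $\mathbb P(|S_j|=k)=d_1^{-\alpha+o(1)}$. Note also that $\alpha>1$.

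Suppose $k\ne r$. By (23), with high probability all columns with $k$ observations have $\varsigma\ge1/d_2$. Integrating (23) gives $\mathbb E[\varsigma^{-2}\mathbb 1\{\varsigma\ge1/d_2\}]=O(\log d_2)$. The truncated contribution of these columns therefore has expectation at most $d_1^{1-\alpha+o(1)}$.

Suppose $k=r$. The hypothesis allows us to choose $\theta>0$ with

$$\min\{\gamma-\alpha,\,r\}<\theta<\alpha-1 .$$

Take a union bound over either the columns or the sets of size $r$. The probability that some column with $r$ observations has $\varsigma<d_1^{-\theta}$ is then at most $d_1^{\min\{\gamma-\alpha,r\}-\theta+o(1)}\to0$. Moreover, $\mathbb E[\varsigma^{-2}\mathbb 1\{\varsigma\ge d_1^{-\theta}\}]=O(d_1^\theta)$. The truncated contribution has expectation at most $d_1^{1-\alpha+\theta+o(1)}$.

Both exponents are negative, so Markov's inequality completes the proof.

*Proof of (b).* Let $\epsilon:=d_1^{-\theta}$. Call a set $S$ of size $r$ *thin* if:

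- its rows lie in the unit ball;
- every $r-1$ of them span a parallelepiped of volume at least a small constant $c_2$;
- $|\det U_S|\le\epsilon$.

In a thin set, each row is within $\epsilon/c_2$ of the span of the others. Hence $\varsigma(S)\le\epsilon/c_2$. For the same reason, given any $r-1$ of its rows, a set is thin with conditional probability $O(\epsilon)$.

A set is also thin with probability at least $c\epsilon$. Indeed, it suffices that the first $r-1$ rows lie near $e_1/(2r),\dots,e_{r-1}/(2r)$, and that the last lies near their sum and within $\epsilon$ of their span.

The number of thin sets thus has mean $\nu\asymp d_1^{r-\theta}\to\infty$. Disjoint sets are independent. There are $O(d_1^{2r-1})$ pairs of distinct overlapping sets, and each pair is jointly thin with probability $O(\epsilon^2)$. The variance is therefore at most $\nu+O(\nu^2/d_1)$, and Chebyshev's inequality applies. ∎
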